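\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{A Converse to the Schur Product Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every complex positive semidefinite matrix of order $n$ is a Hadamard product of two positive semidefinite matrices of ranks at most $p$ and $q$ if and only if $p+q\ge n+1$ and $\max\{p,q\}\ge n-2$. The main step shows that ranks $2$ and $n-2$ suffice for every singular complex positive semidefinite matrix of order $n\ge3$. In contrast, if $2\le r\le n-2$, almost every positive semidefinite matrix of rank $r$ has only factorizations in which one factor has rank one. For $n\ge4$, over both the real and complex fields, $n-2$ is the least $r$ such that every correlation matrix of order $n$ is a Hadamard product of correlation matrices of rank at most $r$. The case $n=4$ answers a question of Lovitz. We also determine the smallest size of an absolutely entangled set of pure states in every finite-dimensional bipartite quantum system.
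\end{abstract}

\section{Introduction}

By the Schur Product Theorem \cite{schur}, positive semidefinite $n\times n$ matrices $B$ and $C$ have a positive semidefinite Hadamard product $B\circ C=[b_{ij}c_{ij}]$. The product can have larger rank than either factor. If every $k$ columns of $B$ are independent, $C$ has positive diagonal, and $k+\rank C\ge n+1$, then $B\circ C$ is positive definite \cite{yst,hy}. Horn, Luo, Xu, and Yang \cite{hlxy} bounded its least eigenvalue under this condition, and Luo and Yang \cite{ly} gave a symmetric bound.

Those results begin with the factors. We begin with the product and ask how singular its factors can be. For example,
\begin{equation}\label{tetra}
\begin{bmatrix}3&-1&-1&-1\\-1&3&-1&-1\\-1&-1&3&-1\\-1&-1&-1&3\end{bmatrix}
=\begin{bmatrix}1&1&-1&-1\\1&1&-1&-1\\-1&-1&3&-1\\-1&-1&-1&3\end{bmatrix}
\circ\begin{bmatrix}3&-1&1&1\\-1&3&1&1\\1&1&1&1\\1&1&1&1\end{bmatrix}.
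\end{equation}
The left side has rank three, and both factors are positive semidefinite of rank two. We show that every singular positive semidefinite matrix of order four factors with ranks at most two, and we find the corresponding statement for every order.

The closest earlier work is by Lovitz \cite{lovitz}. Let $\rho(n)$ be the least $r$ such that every complex correlation matrix of order $n$ is a Hadamard product of finitely many correlation matrices of rank at most $r$. His results give $\lceil n/2\rceil\le\rho(n)\le n-1$ for $n\ge3$, and he asked whether $\rho(4)=2$. We prove that $\rho(n)=n-2$ for all $n\ge4$. For two complex factors we find every pair of ranks that always suffices. The threshold $n+1$ of \cite{yst,hy,hlxy} is one of the two conditions in the answer.

Our existence proof obtains a factor as a saddle point of $\sum a_{ij}\log b_{ij}$ and shows that a saddle of Morse index one has rank two. It draws on three earlier ideas. Entrywise logarithms are basic to Horn's theory of infinitely divisible matrices \cite{horn69}. A pairing of critical points with prescribed Hadamard product, without semidefiniteness, appears in maximum likelihood duality \cite{hrs,dr}. The existence of a saddle of index one is a form of the mountain pass principle \cite{ar,hofer}.

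Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} constructs the complex factorizations. Section~\ref{sec:sharp} proves sharpness. Section~\ref{sec:real} counts factorizations modulo two and treats real matrices. Section~\ref{sec:quantum} gives the application to entanglement, and Section~\ref{sec:end} lists what remains open.

\section{Notation, basic facts, and main result}\label{sec:main}

Matrices have entries in $\mathbb F=\mathbb R$ or $\mathbb C$, and square matrices have order $n$ unless we say otherwise. We write $A\succeq0$ if $A$ is positive semidefinite and $A\succ0$ if it is positive definite. A \emph{correlation matrix} is positive semidefinite with unit diagonal. The all-ones vector is $\one$, the standard basis vectors are $\mathbf e_i$, and $J=\one\one^*$. The diagonal matrix with diagonal $\mathbf x$ is $D_{\mathbf x}$.

A \emph{factorization} of $A$ is an identity $A=B\circ C$ with $B,C\succeq0$ over $\mathbb F$. If $B$ and $C$ are the Gram matrices of vectors $\mathbf x_i$ and $\mathbf y_i$, then $A$ is the Gram matrix of the vectors $\mathbf x_i\otimes\mathbf y_i$. Since $\mathbf x^*(B\circ C)\mathbf x=\tr(D_{\mathbf x}^*BD_{\mathbf x}C^T)$, a factorization satisfies
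\begin{equation}\label{null}
(B\circ C)\mathbf x=0\quad\Longleftrightarrow\quad BD_{\mathbf x}C^T=0.
\end{equation}
For any two matrices, $(B\circ C)\one$ is the diagonal of $BC^T$. For invertible diagonal $D$, the \emph{rescaling}
\begin{equation}\label{rescale}
(B,C)\longmapsto(DBD^*,\,D^{-1}CD^{-*})
\end{equation}
changes neither the product nor the ranks.

Let $\cP(p,q)$ be the set of matrices that have a factorization with $\rank B\le p$ and $\rank C\le q$. It is invariant under diagonal congruence. It is also closed, because we can arrange that $b_{ii}=c_{ii}=a_{ii}^{1/2}$: replace row and column $i$ of both factors by zero if $a_{ii}=0$, and rescale the rest. The same argument applies to any fixed number of factors.

\begin{theorem}\label{main}
Let $n,p,q$ be positive integers and let $\mathbb F=\mathbb C$. Every positive semidefinite matrix of order $n$ belongs to $\cP(p,q)$ if and only if
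\[
p+q\ge n+1\qquad\text{and}\qquad\max\{p,q\}\ge n-2.
\]
\end{theorem}

The sufficiency comes from a statement about singular matrices.

\begin{theorem}\label{two}
If $n\ge3$ and $\mathbb F=\mathbb C$, every singular positive semidefinite matrix of order $n$ belongs to $\cP(2,n-2)$.
\end{theorem}

Call $A\succeq0$ \emph{prime} if it has positive diagonal, its rank is at least two, and each of its factorizations has a factor of rank one.

\begin{theorem}\label{prime}
Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $2\le r\le n-2$. Then $U^*U$ is prime for almost every $U\in\mathbb F^{r\times n}$.
\end{theorem}

\begin{corollary}\label{lovitz}
Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $n\ge4$. Every correlation matrix of order $n$ is a Hadamard product of correlation matrices of rank at most $n-2$. Two factors suffice if $n\ge5$. Three suffice, and can be necessary, if $n=4$. There is a nonempty open set of positive definite correlation matrices none of which is a Hadamard product of any number of positive semidefinite matrices of rank at most $n-3$.
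\end{corollary}

Let $\cL$ be the real vector space of Hermitian $A$ with $A\one=0$. Let $\cL_+$ be the open subset of $\cL$ consisting of its positive semidefinite elements of rank $n-1$. The next lemma reduces our existence statements to $\cL_+$. Removing a factor of rank two from a nonsingular matrix, as in part (b), is an idea of Lovitz \cite{lovitz}.

\begin{lemma}\label{reduce}
Let $n\ge2$, and let $\Pi$ be a finite set of pairs such that almost every element of $\cL_+$ lies in $\bigcup_{(p,q)\in\Pi}\cP(p,q)$.

(a) Every singular $A\succeq0$ lies in this union.

(b) Every $A\succeq0$ lies in $\cP(p+1,q)$ for some $(p,q)\in\Pi$. It is also a product of three positive semidefinite factors of ranks at most $p,q,2$ for some $(p,q)\in\Pi$.
\end{lemma}

\begin{proof}
Every singular $A\succeq0$ is a limit of positive semidefinite matrices of rank $n-1$ whose null vector has no zero entry. These are diagonally congruent to elements of $\cL_+$. The union is closed, so (a) follows.

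By closedness, it suffices to prove (b) when $A\succ0$ has no zero entry. Put $\delta=1/(A^{-1})_{11}$. Then $A_0=A-\delta\mathbf e_1\mathbf e_1^*$ is singular and positive semidefinite. Its diagonal is positive because it has no zero row. Write $A_0=B\circ C$ as in (a). Then
\[
A=\Big(B+\frac{\delta}{c_{11}}\mathbf e_1\mathbf e_1^*\Big)\circ C
=B\circ C\circ\Big(J+\frac{\delta}{b_{11}c_{11}}\mathbf e_1\mathbf e_1^*\Big).\qedhere
\]
\end{proof}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $h$ is smooth on a submanifold of a Euclidean space, then $h+\lambda$ has only nondegenerate critical points for almost every linear functional $\lambda$ \cite[\S1.7]{gp}.
\item[(F2)] A closed set contained in countably many submanifolds of codimension at least two does not disconnect a connected manifold.
\item[(F3)] If all nonempty fibers of a semialgebraic map on $S$ have dimension at least $k$, its image has dimension at most $\dim S-k$ \cite{bcr}.
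\item[(F4)] Let $f$ be a proper continuous map between manifolds of equal dimension without boundary, with connected target. The number of points in $f^{-1}(y)$ has the same parity for all $y$ such that $f$ is a local homeomorphism at every point of $f^{-1}(y)$. This is the degree modulo two \cite[VIII.4]{dold}.
\end{enumerate}
The \emph{index} of a critical point is the number of negative eigenvalues of its Hessian.

\section{Proof of the main result}\label{sec:proof}

In this section $\mathbb F=\mathbb C$ and $n\ge3$. We first pass to logarithmic coordinates.

Let $\cW$ be the Euclidean space of Hermitian matrices with zero diagonal and real first row, and put $B(W)=[e^{w_{ij}}]$ for $W\in\cW$. We have $B(W)=B(W')$ exactly when $W-W'$ lies in the group $\Gamma$ of elements of $\cW$ with entries in $2\pi\mathrm i\mathbb Z$. Since $n\ge3$, this group is nonzero. Define
\[
\Omega=\{W:B(W)\succ0\},\qquad
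\Omega_p=\{W:B(W)\succeq0,\ \rank B(W)=p\}.
\]
Observe that
\[
B(W-t(J-I))=e^{-t}B(W)+(1-e^{-t})I.
\]
Thus translation by $-t(J-I)$ preserves $\Omega$ for $t\ge0$, and it carries any given segment into $\Omega$ for large $t$. Hence $\Omega$ is connected.

Every Hermitian matrix with positive diagonal and no zero entry has the form $DB(W)D^*$, where $D$ is invertible and diagonal with positive first entry. The matrix $D$ is unique, $W$ is unique modulo $\Gamma$, and $(D,W)$ are smooth local coordinates. Let $\cR_p$ be the manifold of positive semidefinite matrices of rank $p$ with no zero entry. In these coordinates it is given by $W\in\Omega_p$, so $\Omega_p$ is a submanifold of $\cW$.

For $A\in\cL$, define the real linear functional
\[
g_A(W)=\sum_{i,j}a_{ij}w_{ij}.
\]
If $g_A=0$, then $a_{ij}=0$ for distinct $i,j\ge2$, and $\operatorname{Re}a_{j1}=0$ for $j\ge2$. The zero row sums then force $A=0$. Both $\cL$ and $\cW$ have dimension $(n-1)^2$, so $A\mapsto g_A$ is an isomorphism from $\cL$ onto the dual of $\cW$.

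Near any Hermitian matrix with positive diagonal and no zero entry, define
\[
G(B)=\sum_{i,j}a_{ij}\log b_{ij},
\]
using a smooth Hermitian choice of logarithms. Different choices change $G$ by a constant. Because $A$ has zero row and column sums, $G(DB(W)D^*)$ agrees locally with $g_A(W)$ up to a constant.

For $0<\eta\le1$, put
\[
f_\eta(W)=g_A(W)-\eta\log\det B(W),\qquad W\in\Omega.
\]
Its gradient is $\Gamma$-periodic. By (F1), almost every $A\in\cL_+$ has the following properties, and we fix such an $A$.
\begin{enumerate}
\item[(G1)] $A$ has no zero entry.
\item[(G2)] $f_{1/k}$ has only nondegenerate critical points, for every positive integer $k$.
\item[(G3)] $g_A|_{\Omega_p}$ has only nondegenerate critical points, for $2\le p\le n-1$.
\end{enumerate}

\begin{lemma}\label{critical}
Put $B=B(W)$ and $C=\eta(B^{-1})^T$. Then $W\in\Omega$ is critical for $f_\eta$ if and only if
\begin{equation}\label{central}
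B\circ C=A+\eta I.
\end{equation}
For some $\varepsilon>0$, the set on which $\|\nabla f_\eta\|\le\varepsilon$ is compact modulo $\Gamma$.
\end{lemma}

\begin{proof}
Since $BC^T=\eta I$, the matrix $A+\eta I-B\circ C$ lies in $\cL$. Differentiation gives
\[
df_\eta(Y)=\sum_{i,j}(a_{ij}-b_{ij}c_{ij})y_{ij}=g_{A+\eta I-B\circ C}(Y),\qquad Y\in\cW.
\]
This proves the first assertion and shows that $\|\nabla f_\eta\|$ is comparable to $\|A+\eta I-B\circ C\|$.

If this norm is small, the entries $c_{ii}=b_{ii}c_{ii}$ are bounded, and $|b_{ij}c_{ij}|\ge|a_{ij}|/2>0$ for $i\ne j$. As $C\succ0$, all its entries are bounded. Therefore $B^{-1}$ is bounded, and the entries of $B$ are bounded away from zero. Such correlation matrices $B$ lie in a compact subset of $B(\Omega)$.
\end{proof}

\begin{lemma}\label{nearJ}
There is a neighborhood $\mathcal N$ of $J$ such that, for all sufficiently small $\eta$, the function $f_\eta$ has a local minimum, and every critical point with $B(W)\in\mathcal N$ has index zero.
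\end{lemma}

\begin{proof}
By periodicity we may work near $W=0$. There we use the Hermitian matrix
\[
Z=\Big[\frac{b_{ij}}{b_{i1}b_{1j}}-1\Big]_{i,j=2}^n
\]
as a coordinate. Taking a Schur complement shows that $B\succ0$ if and only if $Z\succ0$, and that $\det B=\det Z/\prod_j(1+z_{jj})$. Hence $f_\eta=h_\eta(Z)-\eta\log\det Z$, where
\[
h_\eta(Z)=\sum_{i,j\ge2}a_{ij}\log(1+z_{ij})+\eta\sum_{j\ge2}\log(1+z_{jj}).
\]
The gradient of $h_0$ at zero is the transpose of $[a_{ij}]_{i,j\ge2}$. It is positive definite because $\ker A$ is spanned by $\one$. Choose $c>0$ and $0<\delta<1$ so that $\nabla h_\eta\succeq cI$, and the Hessian of $h_\eta$ is uniformly bounded, whenever $Z\succeq0$, $\tr Z\le\delta$, and $\eta\le\delta$.

On $\{Z\succ0:\tr Z=\delta\}$ we have $f_\eta\ge c\delta$. Also $f_\eta\to\infty$ as $\det Z\to0$, whereas its value at $Z=\eta I$ tends to zero with $\eta$. Thus $f_\eta$ has a local minimum for small $\eta$.

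At any critical point with $\tr Z<\delta$, we have $\eta Z^{-1}=\nabla h_\eta\succeq cI$. The Hessian of $-\eta\log\det Z$ in a direction $Y$ is then
\[
\eta\tr(Z^{-1}YZ^{-1}Y)\ge \frac{c^2}{\eta}\tr Y^2.
\]
For small $\eta$ this dominates the Hessian of $h_\eta$.
\end{proof}

\begin{lemma}\label{saddle}
For all sufficiently large $k$, the function $f=f_{1/k}$ has a critical point of index one.
\end{lemma}

\begin{proof}
Consider the flow $\dot W=-\nabla f(W)$ on $\Omega$. We claim that a forward trajectory on which $f$ is bounded below exists for all time and converges to a critical point.

Along such a trajectory, $\int\|\dot W\|^2\,dt$ is finite. On a finite time interval the trajectory therefore has finite length. Since $f$ decreases and $g_A$ stays bounded on that interval, $\det B(W)$ stays away from zero. Thus the trajectory continues for all time.

By Lemma~\ref{critical} and (G2), there are finitely many critical points modulo $\Gamma$. Choose $s>0$ so that the closed balls of radius $2s$ about all critical points are disjoint and lie in $\Omega$. Outside the balls of radius $s$, the gradient is bounded away from zero. The trajectory therefore spends finite time, and has finite length, outside these smaller balls. It eventually stays in one larger ball, and so it converges to the center. This proves the claim.

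Let $W_0$ be a local minimum from Lemma~\ref{nearJ}, and let $\mathcal U$ be the open set of points that flow to $W_0$. Translating $W_0$ by a nonzero element of $\Gamma$ gives another local minimum, whose open basin is disjoint from $\mathcal U$. Hence the boundary $\partial\mathcal U$, taken in $\Omega$, disconnects $\Omega$.

The closure of $\mathcal U$ in $\Omega$ is forward invariant, and $f\ge f(W_0)$ on it. By the claim, every point of $\partial\mathcal U$ flows to a critical point. That point is not a local minimum, since distinct basins are open and disjoint. By the stable manifold theorem, the points flowing to a critical point of index $j$ lie in countably many submanifolds of codimension $j$. There are countably many critical points. If none had index one, $\partial\mathcal U$ would contradict (F2).
\end{proof}

The next lemma supplies the rank bound. It is the step that needs complex directions.

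\begin{lemma}\label{hessian}
Let $A=B\circ C$ be a factorization with $B\in\cR_p$ and $p\ge2$. Then $B$ is a critical point of $G|_{\cR_p}$. If its index is at most one, then $p=2$.
\end{lemma}

\begin{proof}
By \eqref{null}, $BC^T=0$, so $p\le n-1$. Tangent vectors to $\cR_p$ at $B$ have the form $Y=MB+BM^*$, and $dG(Y)=\tr(C^TY)=0$. Thus $B$ is critical. Let $Q$ be the Hessian. By (G3),
\begin{equation}\label{kernel}
\ker Q=\{DB+BD^*:D\text{ is diagonal}\}.
\end{equation}

Write $B=U^*U$, where $U$ is $p\times n$ with columns $\mathbf u_i$. For complex $p\times p$ matrices $M$ and $N$, define the symmetric bilinear form
\[
\varphi(M,N)=-\sum_{i,j}\frac{a_{ij}}{b_{ij}^2}
(\mathbf u_i^*M\mathbf u_j)(\mathbf u_i^*N\mathbf u_j).
\]
If $M$ is Hermitian, the line $B+tU^*MU$ stays in $\cR_p$ for small real $t$. Consequently,
\[
Q(U^*MU)=\varphi(M,M),\qquad \varphi(I,M)=-dG(U^*MU)=0.
\]

Suppose that $Q$ has at most one negative eigenvalue. Then there is a Hermitian $N_0$, possibly zero, such that $\varphi(M,M)\ge0$ for all Hermitian $M$ with $\tr(N_0M)=0$. After multiplying $U$ on the left by a unitary matrix, we may assume that $N_0$ is diagonal.

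For the matrix units $E_{ab}$, the definition gives
\[
\varphi(E_{ab},E_{ba})=\varphi(E_{aa},E_{bb}).
\]
For $a\ne b$, the matrices $M_1=E_{ab}+E_{ba}$ and $M_2=\mathrm i(E_{ab}-E_{ba})$ are Hermitian and orthogonal to $N_0$. Hence
\[
4\varphi(E_{aa},E_{bb})=\varphi(M_1,M_1)+\varphi(M_2,M_2)\ge0.
\]
Since $\varphi(I,E_{aa})=0$ for each $a$, it follows that
\[
\varphi(D_{\mathbf x},D_{\mathbf x})
=-\sum_{a<b}\varphi(E_{aa},E_{bb})(x_a-x_b)^2\le0,
\qquad\mathbf x\in\mathbb R^p.
\]
Thus $Q$ is nonpositive on the $p$-dimensional space $\mathcal V=\{U^*D_{\mathbf x}U:\mathbf x\in\mathbb R^p\}$. Modulo its kernel, $Q$ is nondegenerate with at most one negative eigenvalue, so
\[
p-\dim(\mathcal V\cap\ker Q)\le1.
\]

By \eqref{kernel}, an element of this intersection satisfies $U^*D_{\mathbf x}U=DB+BD^*$ with $D$ diagonal. Multiply on the right by $C^T$ and use $UC^T=0$ to obtain $BD^*C^T=0$. By \eqref{null}, the diagonal of $D^*$ lies in $\ker A$, so $D$ is scalar. The intersection therefore consists of real multiples of $B$, and $p\le2$.
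\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
For large $k$, let $W_k$ be a critical point of $f_{1/k}$ of index one. Put $B_k=B(W_k)$ and $C_k=k^{-1}(B_k^{-1})^T$. By \eqref{central}, the diagonal of the positive definite matrix $C_k$ is bounded independently of $k$. Along a subsequence, $B_k\to B$ and $C_k\to C$, where
\[
B,C\succeq0,\qquad B\circ C=A,\qquad BC^T=0.
\]
By (G1), $B$ has no zero entry. By Lemma~\ref{nearJ}, $B\ne J$. Since $B$ is a correlation matrix with positive first row, its rank $p$ is at least two.

On positive definite matrices $X$ near $B$, define
\[
F_k(X)=G(X)-\frac1k\log\det X+\frac1k\sum_i\log x_{ii}.
\]
In the coordinates $(D,W)$, this is $f_{1/k}(W)$ up to a constant. Hence the function $M\mapsto F_k(e^MB_ke^{M^*})$, defined for small complex matrices $M$, has a critical point of index at most one at zero.

The function $\log\det(e^MB_ke^{M^*})$ is affine in $M$, so it contributes nothing to the Hessian. The Hessians therefore converge to that of $M\mapsto G(e^MBe^{M^*})$, which consequently has at most one negative eigenvalue. The map $M\mapsto e^MBe^{M^*}$ is a submersion into $\cR_p$ at zero. Thus $B$ has index at most one for $G|_{\cR_p}$.

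Lemma~\ref{hessian} gives $p=2$, and $BC^T=0$ gives $\rank C\le n-2$. This holds for almost every $A\in\cL_+$, so Lemma~\ref{reduce}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{main}]
Assume that $p\le q$. If $q\ge n$, use $A=J\circ A$. If $q=n-1$, then $p\ge2$, and we apply Lemma~\ref{reduce}(b) to the pair $(1,n-1)$. If $q=n-2$, then $p\ge3$, and Theorem~\ref{two} lets us apply it to $(2,n-2)$.
\end{proof}

\section{Sharpness and prime matrices}\label{sec:sharp}

In this section $\mathbb F$ is either field. The bound on the sum of the ranks is forced by matrices near $J$. Nearly parallel vectors are used for a similar purpose in \cite{cai}.

\begin{proposition}\label{sum}
Let $n\ge2$ and $0<t<1/(4n)$. If $A_t=(1-t)J+tI$ belongs to $\cP(p,q)$, then $p+q\ge n+1$.
\end{proposition}

\begin{proof}
Write $A_t=B\circ C$ with correlation matrices $B$ and $C$. All their entries have modulus at least $1-t$. Let $\mathbf a,\mathbf b,\mathbf c$ be the first columns of $A_t,B,C$. The matrices $B'=B-\mathbf{bb}^*$ and $C'=C-\mathbf{cc}^*$ are positive semidefinite, with ranks at most $p-1$ and $q-1$ and diagonal entries at most $2t$. Moreover,
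\[
A_t-\mathbf{aa}^*=(\mathbf{bb}^*\circ C')+(B'\circ\mathbf{cc}^*)+(B'\circ C').
\]
The left side is $0\oplus(tI+t(1-t)J)$, which has $n-1$ eigenvalues at least $t$. The last term on the right is positive semidefinite with trace at most $4nt^2<t$. The sum of the other two terms must therefore have rank at least $n-1$, and its rank is at most $p+q-2$.
\end{proof}

Put $\beta=\dim_{\mathbb R}\mathbb F$. The Hermitian matrices of order $k$ have real dimension $\nu(k)=k+\beta k(k-1)/2$.

\begin{proof}[Proof of Theorem~\ref{prime}]
First suppose that $n=r+2$. Call a two-dimensional subspace $K\subset\mathbb F^n$ \emph{general} if none of its nonzero vectors has two zero entries. The general subspaces form a dense open set. The positive semidefinite matrices with null space $K$ form a set of dimension $\nu(n-2)$. We show that, for general $K$, the nonprime ones form a set of smaller dimension.

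After a diagonal congruence, $K$ is spanned by $\one$ and a vector $\mathbf s$ with distinct entries. Put $S=D_{\mathbf s}$. If $\ker A=K$, then $A$ has positive diagonal. It is not block diagonal after any permutation, since the restrictions of $\one$ to the blocks would lie in $K$.

Suppose that $A=B\circ C$ and both factors have rank at least two. Let $V$ be the range of $C^T$, and put
\[
q=\dim V,\qquad j=\dim(V+SV)-q,\qquad p=n-q-j.
\]
By \eqref{null}, $B$ annihilates $V+SV$. Hence $p,q\ge2$. If $j=0$, then $V$ is $S$-invariant and contains some $\mathbf e_i$, contrary to $b_{ii}>0$. Thus $j\ge1$.

After permuting coordinates, $V$ is the column space of $\left[\begin{smallmatrix}I\\M\end{smallmatrix}\right]$, where $M$ is $(n-q)\times q$. Partition $S=S_1\oplus S_2$ conformally. Then
\[
j=\rank(S_2M-MS_1).
\]
The entries of $\mathbf s$ are distinct, so $M\mapsto S_2M-MS_1$ is a linear bijection. The possible spaces $V$ therefore form a set of real dimension at most $\beta j(n-j)$. Given $V$, there are at most $\nu(q)$ parameters for $C$ and at most $\nu(p)$ for $B$.

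Rescaling \eqref{rescale} preserves $A$, $q$, and $j$. If $DBD^*=B$, then the diagonal entries of $D$ have modulus one and agree at positions $i,k$ whenever $a_{ik}\ne0$. Thus $D$ is scalar, and every rescaling orbit has dimension $\beta(n-1)+1$. By (F3), the matrices $A$ arising from a given pair $(q,j)$ form a set of dimension at most
\[
\beta j(n-j)+\nu(p)+\nu(q)-\beta(n-1)-1.
\]
Using $n=p+q+j$, we find that $\nu(n-2)$ exceeds this number by
\[
\begin{cases}
(p-1)(q-1)+j(j-1)/2,&\mathbb F=\mathbb R,\\
2(p-1)(q-1)+(j-1)^2,&\mathbb F=\mathbb C.
\end{cases}
\]
Both quantities are positive.

Letting $K$ vary, we conclude that the semialgebraic set of nonprime matrices has positive codimension among positive semidefinite matrices of rank $r$. The map $U\mapsto U^*U$ is a submersion onto this manifold at matrices $U$ of rank $r$. This proves the theorem for $n=r+2$.

Now let $n>r+2$. Almost every $U$ has no zero column, and its first $r+2$ columns have a prime Gram matrix of rank $r$. Suppose that $U^*U$ is also the Gram matrix of vectors $\mathbf x_i\otimes\mathbf y_i$. After exchanging the factors if necessary, $\mathbf x_1,\ldots,\mathbf x_{r+2}$ are parallel. Every $\mathbf x_i\otimes\mathbf y_i$ is nonzero and lies in the span of the first $r+2$ such vectors. Hence all the $\mathbf x_i$ are parallel.
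\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{main}]
Proposition~\ref{sum} gives $p+q\ge n+1$ for $n\ge2$, and the case $n=1$ is immediate. The second condition is automatic if $n\le3$. For $n\ge4$, take a prime matrix of rank $n-2$. In any factorization, one factor has rank one and positive diagonal, so the other has rank $n-2$.
\end{proof}

This obstruction survives perturbation, even if the number of factors is unbounded.

\begin{proposition}\label{robust}
Let $A$ be a prime correlation matrix of rank $r$ with no zero entry. No correlation matrix sufficiently close to $A$ is a Hadamard product of positive semidefinite matrices of rank less than $r$.
\end{proposition}

\begin{proof}
For a correlation matrix $B$ without zero entries, put $\ell(B)=-\sum_{i,j}\log|b_{ij}|$. This function is continuous, nonnegative, and additive under Hadamard products. It vanishes exactly on matrices of rank one.

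Suppose that $A_k\to A$ and each $A_k$ is such a product. Normalize its factors to be correlation matrices. Let $B_k$ be the first factor at which the running sum of their $\ell$-values exceeds $\ell(A_k)/2$. Grouping the earlier and later factors gives
\[
A_k=E_k\circ B_k\circ F_k,\qquad
\ell(E_k),\ell(F_k)\le\ell(A_k)/2,\qquad\rank B_k<r,
\]
where an empty product is $J$. A subsequence yields $A=E\circ B\circ F$ with the corresponding bounds.

Because $A$ is prime, exactly one of these three factors has positive $\ell$-value. That factor has value $\ell(A)$, so it must be $B$. Then $E$ and $F$ have rank one and $\rank A=\rank B<r$, a contradiction.
\end{proof}

\section{Counting factorizations and the real case}\label{sec:real}

A parity argument gives factorizations over both fields, although it does not prescribe their ranks. Two factorizations are \emph{equivalent} if they differ by rescaling and possibly by exchanging the factors. A factorization is \emph{trivial} if one factor has rank one. For $A\in\cL_+$, the trivial factorizations form one equivalence class.

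\begin{theorem}\label{odd}
Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $n\ge4$. Almost every $A\in\cL_+$ has a finite, odd number of classes of nontrivial factorizations, and the two ranks in each of them sum to $n$. Consequently, every singular positive semidefinite matrix belongs to $\cP(p,n-p)$ for some $p$ with $2\le p\le n/2$.
\end{theorem}

\begin{proof}
Let $\mathcal X$ be the space of Hermitian matrices with zero diagonal. Write $X=X_+-X_-$ for the spectral decomposition into positive and negative parts, and define
\[
\Phi(X)=X_+\circ X_-^T.
\]
Then $\Phi(X)\succeq0$, and $\Phi(X)\in\cL$ because $X_+X_-=0$. The map $\Phi$ is semialgebraic and locally Lipschitz, and it is smooth where $\det X\ne0$. Since $X_+$ and $X_-$ have equal diagonals,
\[
\tr\Phi(X)\ge(\tr X_+)^2/n,\qquad 2\tr X_+=\sum_i|\lambda_i(X)|.
\]
Hence $\Phi$ is proper.

Let $\mathfrak G$ be the compact group generated by $X\mapsto-X^T$ and by conjugation with diagonal unitary matrices over $\mathbb F$, taken modulo scalars. It leaves $\Phi$ invariant, and $\dim\mathcal X-\dim\mathfrak G=\nu(n-1)=\dim\cL$.

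Given a factorization of $A\in\cL_+$, rescale so that $B$ and $C$ have equal diagonals. By \eqref{null}, $X=B-C^T$ then lies in $\mathcal X$ and has $X_+=B$ and $X_-=C^T$. The remaining rescalings and the exchange of factors give exactly the action of $\mathfrak G$. Thus classes of factorizations of $A$ correspond bijectively to orbits in $\Phi^{-1}(A)$.

Let $\mathcal B$ be the set of points with nontrivial stabilizer. There are two kinds, each forming a closed semialgebraic set. We check that each has an image of codimension at least two in $\cL$.

(i) If $DXD^*=X$ with $D$ nonscalar, then $X$ and $\Phi(X)$ are block diagonal after a permutation. For blocks of orders $k$ and $n-k$, such elements of $\cL$ have dimension
\[
\nu(k-1)+\nu(n-k-1)\le\nu(n-2)\le\nu(n-1)-3.
\]

(ii) Suppose that $DXD^*=-X^T$. Over $\mathbb C$, conjugation by a diagonal square root of $D$ makes $X$ skew-symmetric. The image of these points therefore has dimension at most $\binom n2\le(n-1)^2-3$. Over $\mathbb R$, the matrix $X$ has zero diagonal blocks of orders $k$ and $n-k$, for some $0\le k\le n$. The image then has codimension at least $\binom k2+\binom{n-k}2\ge2$.

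By properness and (F2), $\mathcal Y=\cL\setminus\Phi(\mathcal B)$ is open and connected. The group acts freely on $\Phi^{-1}(\mathcal Y)$, so $\Phi$ induces a proper continuous map
\[
\Phi^{-1}(\mathcal Y)/\mathfrak G\longrightarrow\mathcal Y
\]
between manifolds of equal dimension without boundary. Its degree modulo two is zero, since it misses every matrix that is not positive semidefinite.

The orbits with $\det X=0$ form a null set, and so does their image. By Sard's theorem, almost every $A\in\cL_+$ has only nonsingular preimages, at each of which the induced map is a local diffeomorphism. By (F4), the number of classes is finite and even. Exactly one is trivial. Nonsingularity of $X$ says that the ranks sum to $n$. The last assertion follows from Lemma~\ref{reduce}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{lovitz}]
Apply Lemma~\ref{reduce}(b) to Theorem~\ref{odd}. For $n\ge5$, both $p+1$ and $n-p$ are at most $n-2$. For $n=4$, we obtain three factors of rank at most two, and Proposition~\ref{sum} shows that two do not always suffice. Factors of a correlation matrix can be normalized to have unit diagonal. Finally, Theorem~\ref{prime} supplies a prime correlation matrix of rank $n-2$ with no zero entry. Proposition~\ref{robust} applies to all positive definite correlation matrices near it.
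\end{proof}

\begin{example}
For real Laplacians of complete graphs with positive weights, the count can be made exact. Let $n\ge3$, let $A\in\cL$ be real with $a_{ij}<0$ for $i\ne j$, and choose signs $\epsilon_{ij}=\epsilon_{ji}$. On the real correlation matrices whose off-diagonal entries have these signs, the function
\[
\sum_{i\ne j}a_{ij}\log(\epsilon_{ij}b_{ij})
\]
is strictly convex and tends to infinity when an entry tends to zero. It has a unique minimizer, and the feasible set contains positive definite matrices.

The optimality conditions say that some $C\succeq0$ satisfies $BC=0$ and $c_{ij}=a_{ij}/b_{ij}$ for $i\ne j$. This is equivalent to $A=B\circ C$. Thus each sign pattern gives exactly one factorization with $B$ a correlation matrix. Changes of sign and exchange of factors act freely on the patterns, so there are exactly
\[
2^{\binom{n-1}{2}-1}-1
\]
nontrivial real classes. For the matrix in \eqref{tetra} there are three, one for each way of dividing the indices into two pairs.
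\end{example}

\section{Hadamard products in quantum information}\label{sec:quantum}

A set of unit vectors in $\mathbb C^{d_1}\otimes\mathbb C^{d_2}$ is \emph{absolutely entangled} if no unitary operator carries all of them to product vectors. Cai, Yu, Jayachandran, Brunner, Scarani, and Bancal \cite{cai} introduced this notion. They showed that such a set needs at least $\max\{d_1,d_2\}+2$ elements, and they constructed examples with $d_1+d_2$ elements. Our results give the exact minimum.

\begin{theorem}
Let $d_1,d_2\ge2$. The smallest size of an absolutely entangled set of pure states in $\mathbb C^{d_1}\otimes\mathbb C^{d_2}$ is
\[
\min\{d_1+d_2,\ \max\{d_1,d_2\}+3\}.
\]
\end{theorem}

\begin{proof}
Two lists of vectors in the same space are unitarily equivalent exactly when their Gram matrices agree. A set is therefore absolutely entangled exactly when its Gram matrix is not in $\cP(d_1,d_2)$. Theorem~\ref{main} excludes every size below the stated minimum.

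For size $d_1+d_2$, use the matrix $A_t$ in Proposition~\ref{sum}. For size $d+3$, where $d=\max\{d_1,d_2\}$, use a prime correlation matrix of rank $d+1$ from Theorem~\ref{prime}. Both matrices have rank at most $d_1d_2$, so both are Gram matrices of unit vectors in the given space.
\end{proof}

For two systems of the same dimension $d\ge3$, the minimum is thus $d+3$. Theorem~\ref{two} also has a direct reading: given any $d+1$ states spanning $\mathbb C^d$, with $d\ge2$, some isometry into $\mathbb C^2\otimes\mathbb C^{d-1}$ makes all of them product states.

\section{Conclusion}\label{sec:end}

We have found all pairs of ranks that suffice to factor every complex positive semidefinite matrix of a given order. Over both fields and for $n\ge4$, factors of rank $n-2$ always suffice and are sometimes necessary, however many factors are allowed.

Two questions remain. We have not decided whether Theorem~\ref{two} holds with real factors for $n\ge6$; Theorem~\ref{odd} gives it for $n=4,5$. Also, our general existence proofs are topological, and they give no efficient method for computing the factors.

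\begin{thebibliography}{99}
\bibitem{ar} A. Ambrosetti and P. H. Rabinowitz, Dual variational methods in critical point theory and applications, \emph{J. Funct. Anal.} 14 (1973).
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{cai} Y. Cai, B. Yu, P. Jayachandran, N. Brunner, V. Scarani, and J.-D. Bancal, Entanglement for any definition of two subsystems, \emph{Phys. Rev. A} 103 (2021).
\bibitem{dold} A. Dold, \emph{Lectures on Algebraic Topology}, Springer, 1972.
\bibitem{dr} J. Draisma and J. Rodriguez, Maximum likelihood duality for determinantal varieties, \emph{Int. Math. Res. Not.} (2014).
\bibitem{gp} V. Guillemin and A. Pollack, \emph{Differential Topology}, Prentice-Hall, 1974.
\bibitem{hrs} J. Hauenstein, J. Rodriguez, and B. Sturmfels, Maximum likelihood for matrices with rank constraints, \emph{J. Algebr. Stat.} 5 (2014).
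\bibitem{hofer} H. Hofer, A note on the topological degree at a critical point of mountainpass-type, \emph{Proc. Amer. Math. Soc.} 90 (1984).
\bibitem{horn69} R. A. Horn, The theory of infinitely divisible matrices and kernels, \emph{Trans. Amer. Math. Soc.} 136 (1969).
\bibitem{hlxy} R. A. Horn, S. Luo, H. Xu, and Z. Yang, Positivity of a Hadamard product, arXiv:2604.19602.
\bibitem{hy} R. A. Horn and Z. Yang, Rank of a Hadamard product, \emph{Linear Algebra Appl.} 591 (2020).
\bibitem{lovitz} B. Lovitz, On decomposable correlation matrices, arXiv:1812.01449.
\bibitem{ly} S. Luo and Z. Yang, A symmetric eigenvalue lower bound for Hadamard products, arXiv:2611.30893.
\bibitem{schur} I. Schur, Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen, \emph{J. Reine Angew. Math.} 140 (1911).
\bibitem{yst} Z. Yang, P. Stoica, and J. Tang, Source resolvability of spatial-smoothing-based subspace methods: a Hadamard product perspective, \emph{IEEE Trans. Signal Process.} 67 (2019).
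\end{thebibliography}
\end{document}
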